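# ONE TREE FOR k-MEDIANS AND k-MEANS, FOR EVERY k AND, UP TO A FACTOR 1+ε, EVERY NUMBER OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical clustering is built before its user knows how many clusters are wanted. Often the user does not know the amount of noise or the appropriate loss either. Yet the known constant-factor hierarchies for k-medians and k-means serve one objective each and allow no outliers.

We show that all three choices can be postponed. Fix $p\ge1$ and $\varepsilon\in(0,1]$. For any $n$ points in a metric space, a deterministic agglomerative algorithm, `u-tree`, builds one spanning tree in $O(n^2\log n)$ time. Take any $k$, any $z$, and any loss that is a nondecreasing concave function of the $p$th power of the distance and vanishes at zero. Then there are $k$ centers whose cost, measured along the tree and with at most $(1+\varepsilon)z$ points discarded, is at most $2^{O(p)}\varepsilon^{-4}$ times the optimal cost with $k$ centers and $z$ outliers. With $p=2$, the same tree serves k-medians, k-means and the Huber, Cauchy and Tukey losses.

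For each such loss, the construction yields in $O(n\log n)$ further time an inversion-free dendrogram whose levels are all constant-factor approximations without outliers. We also prove that a tree that does not shrink distances cannot achieve a constant factor if it must be an ultrametric, must also serve k-center, or must respect $z$ exactly.

## 1 INTRODUCTION

A hierarchical clustering of a set $\mathcal X$ of $n$ points provides a partition into $k$ clusters for every $k$, each obtained from the next finer one by a merge. The merges form a tree, the *dendrogram*. It is computed once and can then be inspected at any resolution.

Linkage methods build dendrograms greedily, and they are tuned to an objective. Ward's method follows k-means, while `msi` (Schubert, 2021) follows k-medians. A recent paper (Anonymous, 2026) introduces `f-msi`, a quadratic-time surrogate for `msi` in which a smaller cluster joins a larger one and inherits its representative. That work asks for a fast method that applies to any metric, uses input points as representatives, avoids inversions and tolerates outliers. It supports quality and robustness to noise by experiments, and leaves worst-case guarantees open.

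Constant-factor hierarchies for k-medians are known (Plaxton, 2006; Lin et al., 2010), but their guarantees do not address noise. A few remote points can dominate the optimal cost, and then a constant factor says nothing about how the remaining points are clustered. The usual remedies are to discard $z$ outliers or to use a loss that grows more slowly. Both introduce a choice that is as hard to make in advance as the choice of $k$.

This raises the question studied here: can one tree, built without knowing $k$, $z$ or the loss, be good for all of them?

### 1.1 Our Contributions

The input is a finite metric space, centers are input points, and $p\ge1$ and $\varepsilon\in(0,1]$ are fixed. A *$p$-loss* is a function $f(t)=h(t^p)$, where $h$ is concave and nondecreasing and $h(0)=0$.

- **A universal tree.** `u-tree` builds a spanning tree that preserves the optimal cost within a constant factor, simultaneously for all $k$, all $z$ and all $p$-losses, provided that $(1+\varepsilon)z$ points may be discarded (Theorem 3.2). It uses no extra centers and no randomness. It runs in $O(n^2\log n)$ time, and faster on metrics given by sparse graphs with a default distance (Theorem 3.1).
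- **Dendrograms and outliers.** For any $p$-loss, the output gives an inversion-free dendrogram with inherited representatives and a constant factor at every level. Its heights also estimate the optimal cost for every $k$ (Theorem 4.1). Solutions with $(1+\varepsilon)z$ outliers can be extracted in polynomial time (Theorem 4.2). Neither step reads the distances again.
- **Lower bounds.** For trees that do not shrink distances, the slack in $z$ cannot be removed, k-center cannot be added, and ultrametrics do not suffice (Theorem 5.1).

**Limitations.** The constants are very large, and we report no experiments. The tree depends on $p$ and $\varepsilon$. Its merge rule examines neighborhoods of clusters, so it is not a pairwise linkage, and we prove nothing about `f-msi` itself.

### 1.2 Related Work

**Hierarchies with guarantees.** Dasgupta and Long (2005) give a constant-factor hierarchy for k-center. Building on Mettu and Plaxton (2003), Plaxton (2006) does so for k-medians and for k-means, and Lin et al. (2010) improve the constants. Forster et al. (2026) compute constant-factor nested center sets in nearly linear time on graphs. Each of these constructions takes its objective as input, and these guarantees do not cover outliers.

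**Outliers.** For given $k$ and $z$, Charikar et al. (2001) approximate k-medians with $(1+\varepsilon)z$ outliers. Chen (2008) and Krishnaswamy et al. (2018) remove the slack. Trees are known to contain good clusterings of noisy data under assumptions on the input (Balcan et al., 2014; Chekuri and Gupta, 2018). We know of no earlier tree with a constant-factor k-medians guarantee for all $k$ and $z$ in arbitrary metrics.

**Tree embeddings.** A single tree can distort distances by $\Omega(n)$ (Rabinovich and Raz, 1998). Random trees achieve expected distortion $O(\log n)$ (Fakcharoenphol et al., 2004), but this bound does not extend to squared distances. Cohen-Addad et al. (2021) obtain Euclidean k-medians hierarchies from random trees, with a polylogarithmic factor. Closest in spirit, Draganov et al. (2025) extract the hierarchies of many objectives from one ultrametric. Their solutions are optimal for that ultrametric, whereas ours are compared with the optimum of the input metric. Goel and Post (2012) prove a one-tree theorem for a different problem, single-sink network design.

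**Ideas we use.** Inherited representatives and the rule that small clusters yield to large ones come from `f-msi`. Our star step and the counting argument behind inequality (4) adapt the greedy disk algorithm of Charikar et al. (2001). The path decomposition in Section 4 follows Cohen-Addad et al. (2021) and Draganov et al. (2025).

## 2 PRELIMINARIES

The input is a set $\mathcal X$ of $n$ points with a metric $\mathrm{dist}$. Points may coincide, but not all of them. The aspect ratio $\Delta$ is the diameter divided by the smallest positive distance. Arithmetic operations, logarithms, rounding and evaluations of the loss take unit time.

For a nonempty $S\subseteq\mathcal X$, let $\mathrm{cost}_f^z(S,\mathrm{dist})$ be the sum of the values $f(\mathrm{dist}(x,S))$, $x\in\mathcal X$, after the $\lfloor z\rfloor$ largest are removed. Let $\mathrm{OPT}_f(k,z)$ be its minimum over $|S|\le k$.

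**Losses.** The 2-losses include $t$, $t^2$, $\min\{t,K\}$ and the Huber, Cauchy and Tukey losses. By concavity, every $p$-loss satisfies
$$f(at)\le a^pf(t)\qquad(a\ge1).\tag{1}$$

**Inversions and inheritance.** A dendrogram is *inversion-free* if the heights of its successive merges never decrease. Its representatives are *inherited* if $r_{A\cup B}\in\{r_A,r_B\}$ at every merge.

**Parameters.** We set
$$q=\lceil\max\{4,\,2p,\,\log_2(5/\varepsilon)\}\rceil,\qquad \eta=2^{-q},\qquad \Lambda=2/\eta .$$
The scales are $\rho_i=100^{i-1}\rho_1$ for $i\ge0$, where $\rho_1$ is the smallest positive distance. Let $L$ be the first index for which $\rho_L$ is at least twice the diameter.

## 3 THE u-tree ALGORITHM

The algorithm creates *nodes* at levels $0,\dots,L$. A node $A$ has a cluster, also denoted $A$, and a representative $r_A\in A$. The level-0 nodes, or *leaves*, are the maximal groups of coincident points.

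Phase $i$ gives every level-$(i-1)$ node one outgoing edge. Until it has this edge, the node is *free*. The length of an edge is the distance between the representatives of its ends. During phase $i$ we use two pieces of notation:

- $w(y,t)$ is the total size of the free nodes whose representatives are within distance $t$ of the point $y$.
- $A_y$ is the highest node of level less than $i$ whose representative is $y$, if there is one.

**Algorithm 1: phase $i$ of `u-tree`, with $\rho=\rho_i$**

> While some node is free:
>
> 1. **Attachment step.** If some $y$ has $w(y,\rho)>0$ and $w(y,3\rho)\le|A_y|/\Lambda$, then every free node with representative within $3\rho$ of $y$ gets an *attachment edge* to $A_y$.
> 2. **Star step.** Otherwise, choose the representative $c$ of a free node that maximizes $w(c,4\rho)$, and create a level-$i$ node with representative $c$. Every free node with representative within $6\rho$ of $c$ gets a *star edge* to the new node.

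The nodes that get their edges in one star step form a *star*. Those within $4\rho$ of $c$ form its *core*.

The *route* of a point starts at its leaf and follows outgoing edges. After an attachment edge from a level-$(i-1)$ node $Z$, a route continues to a level-$(i-1)$ node of size at least $\Lambda|Z|$. Hence no cycle arises, and after phase $i$ every route ends at a level-$i$ node. The cluster of that node consists of the points whose routes end there, and it is never changed afterwards. The levels are therefore nested partitions, and level $L$ has a single node, the *root*.

Nodes with the same representative form a chain of zero-length edges. Contract these chains, and join the remaining coincident points to their representatives. This gives a spanning tree $T$ of $\mathcal X$, whose path metric satisfies $\mathrm{dist}_T\ge\mathrm{dist}$.

The two steps have different roles. Star steps collect dense regions, but the boundary of a star can separate a light cluster from a very heavy neighbor. A solution would then need an extra center for the light cluster. Attachment steps prevent this. They may create long routes, but few points travel far along them.

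**Time Complexity.** The following bounds are proved in Appendix A.

**Theorem 3.1.** *`u-tree` runs in $O(n^2\log n)$ time, and its output has size $O(n)$. If the metric is given by a graph with $m$ edges, with all non-adjacent pairs at the maximum distance $K$, it can be run in $O((m+n)\log n\,\log(2\Delta))$ time.*

**Theoretical Analyses.** Our main result is the following. Let $C=6\Lambda^4\cdot620000^p=2^{O(p)}\varepsilon^{-4}$.

**Theorem 3.2.** *Let $T$ be the tree built for a metric space with parameters $p$ and $\varepsilon$. For every nonempty $S\subseteq\mathcal X$ and every integer $z\ge0$, there is $S'\subseteq\mathcal X$ with $|S'|\le|S|$ such that every $p$-loss $f$ satisfies*
$$\mathrm{cost}_f^{(1+\varepsilon)z}(S',\mathrm{dist}_T)\le C\cdot\mathrm{cost}_f^{z}(S,\mathrm{dist}).$$

The proof compares both sides with a count of nodes. A point *marks* its leaf and every node reachable from that leaf by star edges alone. Let $U_j(S)$ be the total size of the level-$j$ nodes that no point of $S$ marks. For a loss $f$, put $\varphi_0=f(\rho_1)$ and $\varphi_j=f(\rho_{j+1})-f(\rho_j)$ for $j\ge1$, and define
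$$\Phi_J(S)=\sum_{j<J}\varphi_jU_j(S).$$
A *route assignment* sends $x$ to a point $c(x)\in S$ that marks the first marked node on the route of $x$.

**Proposition 3.3.** *For every $S$, every $J\le L$, every $p$-loss and every route assignment, the points $x$ whose level-$J$ cluster is marked satisfy*
$$\sum_x f(\mathrm{dist}_T(x,c(x)))\le2\cdot3100^p\,\Phi_J(S).$$

**Proposition 3.4.** *Let $S\ne\emptyset$ and $J\le L$, and let $N_j$ be the number of points with $\mathrm{dist}(x,S)>\rho_j/2$. There is a nonempty $S'$ with $|S'|\le|S|$ such that*
$$U_J(S')\le(1-\eta)^{-3}N_J\qquad\text{and}\qquad U_j(S')\le3\Lambda^3N_j\quad\text{for all }j<J.$$

Proposition 3.4 does not mention the loss. One set $S'$ works at all scales, which is why one tree serves all $p$-losses. The proofs are in Appendices B and C.

## 4 DENDROGRAMS FROM THE TREE

Fix a $p$-loss and a level $J$, and consider the forest of star edges on levels $0,\dots,J$. Give a level-$j$ node $A$ weight $\varphi_j|A|$ if $j<J$, and weight $0$ if $j=J$.

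Let every non-leaf node choose a *preferred child*, namely one that starts a heaviest downward path. This splits the forest into paths, each ending at a leaf. The *value* $V(P)$ of a path is its total weight.

For the dendrogram, take $J=L$. Let $P_1$ be the path containing the root. List the other paths as $P_2,P_3,\dots$ by decreasing value, breaking ties in favor of higher top nodes. To obtain $k$ clusters, take the tree of all nodes and delete the edges leaving the tops of $P_2,\dots,P_k$. The component containing $P_j$ is represented by the representative of the leaf of $P_j$. Restoring the edge of $P_k$ is a merge, to which we give height $V(P_k)$. Coincident points are merged first, at height $0$.

**Theorem 4.1.** *For every $p$-loss $f$, this dendrogram is computed from the output of `u-tree` in $O(n\log n)$ time. It is inversion-free and its representatives are inherited. For every $k$, let $\mathcal C_k$ be its $k$-clustering and $H_k$ the sum of the heights of its first $n-k$ merges. Then*
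$$\mathrm{OPT}_f(k,0)\le\sum_{A\in\mathcal C_k}\sum_{x\in A}f(\mathrm{dist}(x,r_A))\le2\cdot3100^pH_k\le C\cdot\mathrm{OPT}_f(k,0).$$

**Theorem 4.2.** *Given $k$, $z$, a $p$-loss $f$ and the output of `u-tree`, one can find in polynomial time a set $S$ with $|S|\le k$ and $\mathrm{cost}_f^{(1+\varepsilon)z}(S,\mathrm{dist}_T)\le C\cdot\mathrm{OPT}_f(k,z)$.*

Both proofs are in Appendix D.

## 5 LOWER BOUNDS

One may hope to strengthen Theorem 3.2 by using an ultrametric, by including k-center, or by taking $\varepsilon=0$. One family of instances rules out all three. Tree metrics here may use vertices outside $\mathcal X$, so they include all ultrametrics.

**Theorem 5.1.** *For every integer $\alpha\ge1$ there is a metric space with $2^{O(\alpha^3\log(2\alpha))}$ points that has the following property. Let $\delta\ge\mathrm{dist}$ be a tree metric whose optimal k-medians cost is at most $\alpha$ times that of $\mathrm{dist}$ for every $k$. Then:*

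1. *$\delta$ is not an ultrametric;*
2. *the optimal 1-center radius under $\delta$ exceeds $\alpha$ times that under $\mathrm{dist}$;*
3. *for some $z$, the optimal 1-median cost with $z$ outliers under $\delta$ exceeds $\alpha$ times that under $\mathrm{dist}$.*

Each strengthening thus costs a factor $\Omega((\log n/\log\log n)^{1/3})$ on these instances. The proof is in Appendix E.

## A TIME COMPLEXITY OF u-tree

Edges created in phase $i$ have length at most $6\rho_i$, and the representatives of level $i$ are more than $6\rho_i$ apart. Call a level-$(i-1)$ node $Z$ *busy* if some point, its *witness*, is at a distance in $(6\rho_{i-1},6\rho_i]$ from $r_Z$.

**Only busy nodes need processing.** Suppose $Z$ is not busy. We claim that every point $x$ within $6\rho_i$ of $r_Z$ belongs to $Z$. Such an $x$ is within $6\rho_{i-1}$ of $r_Z$. If $x\notin Z$, its route to level $i-1$ leaves this smaller ball, in steps of length at most $6\rho_{i-1}$. The first representative outside the ball would be a witness, which proves the claim.

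Hence any $y$ within $3\rho_i$ of $r_Z$ has $A_y\subseteq Z$ and has no other free representative within $3\rho_i$. No attachment step occurs at such a $y$. So $Z$ forms a star by itself and affects no other step.

**There are at most $4n$ busy nodes.** Take a farthest-first traversal (Gonzalez, 1985). Let $M(t)$ consist of its first point and the points inserted at distance more than $t$ from their predecessors. The points of $M(t)$ are more than $t$ apart, and every point is within $t$ of one of them.

Map each point to a nearest point of $M(3\rho_{i-1})$. Distinct representatives of level $i-1$ have distinct images. A busy representative and its witness have distinct images at distance at most $7\rho_i$.

Charge a busy node to the image of its representative if that image is outside $M(14\rho_i)$. Otherwise charge it to the image of its witness, which is then outside $M(14\rho_i)$. A point receives at most one charge of the first kind. By the separation of $M(14\rho_i)$, it also receives at most one of the second kind. Finally, a point lies in $M(3\rho_{i-1})\setminus M(14\rho_i)$ for at most two values of $i$.

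**Implementation.** Sorting all distances identifies the busy nodes of each phase, and phases without busy nodes are skipped. We maintain $w(y,\rho)$, $w(y,3\rho)$ and $w(y,4\rho)$, restricted to busy nodes, for all $y$. This costs $O(n)$ per busy node, so $O(n^2)$ in total. A chain of nodes with the same cluster is stored once, so the output has size $O(n)$.

For a graph we run all $O(\log(2\Delta))$ phases, keeping the candidates for both steps in heaps. For radii below $K$, a node contributes only to the counters of its representative and that point's neighbors. A counter of radius at least $K$ equals the total free size and is stored once. If $3\rho\ge K$, no attachment precedes the first star, and that star takes every node. Each phase therefore takes $O((m+n)\log n)$ time. This proves Theorem 3.1. □

## B USEFUL RESULTS ABOUT ROUTES

Declare an arbitrary set of edges to be *counted*. Let $\lambda_i(x)$ be the total length of the counted edges on the route of $x$ up to its level-$i$ node. Write $\|g\|_Y=(\sum_{x\in Y}g(x)^q)^{1/q}$.

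**Lemma B.1.** *Let $Y$ be a union of level-$i$ clusters.*

*(a) For $i\ge1$, the nodes in $Y$ that get attachment edges in phase $i$ have total size at most $\eta|Y|$.*

*(b) For $i\ge1$, we have $\|\lambda_i\|_Y\le2\|\lambda_{i-1}\|_Y+12\rho_iu^{1/q}$, where $u$ is the total size of the level-$(i-1)$ nodes in $Y$ whose edges are counted.*

*(c) If all edges are counted, then $\|\lambda_i\|_Y\le13\rho_i|Y|^{1/q}$. In particular, all but an $\eta$ fraction of each level-$i$ cluster lies within $26\rho_i$ of its representative.*

*Proof.* We use induction on $i$. Part (c) is trivial for $i=0$. Let $i\ge1$, and consider the points $y\in Y$ at which attachment steps occur in phase $i$.

A step at $y$ leaves no free representative within $3\rho_i$ of $y$. A later step at $y'$ needs one within $\rho_i$ of $y'$. So these points are more than $2\rho_i$ apart, and the sets
$$B_y=\{x\in A_y:\mathrm{dist}(x,y)\le\rho_i\}\subseteq Y$$
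are disjoint. By (c) for lower levels, $|B_y|\ge|A_y|/2$. The total size attached at $y$ is therefore at most $|A_y|/\Lambda\le\eta|B_y|$. This proves (a).

Let $\ell_y$ be the counted length from $A_y$ to level $i$. Put $g(x)=\ell_y$ if the level-$(i-1)$ node of $x$ is attached at $y$, and $g(x)=0$ if it belongs to a star. The route of every $x\in B_y$ passes through $A_y$, so $\lambda_i(x)\ge\ell_y$. Thus
$$\|g\|_Y^q\le\sum_y\eta|B_y|\,\ell_y^q\le\eta\|\lambda_i\|_Y^q,$$
that is, $\|g\|_Y\le\|\lambda_i\|_Y/2$. Minkowski's inequality gives
$$\|\lambda_i\|_Y\le\|\lambda_{i-1}\|_Y+6\rho_iu^{1/q}+\|g\|_Y,$$
and (b) follows. The norm bound in (c) follows from (b), since $26\rho_{i-1}+12\rho_i\le13\rho_i$. The last statement is Markov's inequality for $\lambda_i^q$. □

### B.1 Proof of Proposition 3.3

Count the edges that leave unmarked nodes, and write $U_j=U_j(S)$. Iterating Lemma B.1(b) gives
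$$\|\lambda_i\|_{\mathcal X}\le12\rho_i\sum_{t=0}^{i-1}50^{-t}U_{i-1-t}^{1/q}=24\rho_i\sum_{t=0}^{i-1}2^{-t-1}\,25^{-t}U_{i-1-t}^{1/q}.$$
With $\theta=25^{-q}$, convexity yields
$$\|\lambda_i\|_{\mathcal X}^q\le(24\rho_i)^q\sum_{j<i}\theta^{\,i-1-j}U_j.\tag{2}$$

Consider only the points whose level-$J$ cluster is marked, and let $e(x)=\mathrm{dist}_T(x,c(x))$. If the level-$i$ cluster of $x$ is marked, then the first marked node on its route has level at most $i$. The route reaches that node within length $\lambda_i(x)$. The star edges from there down to $c(x)$ have total length at most $6(\rho_i+\rho_{i-1}+\cdots)\le7\rho_i$. Hence $e(x)\le\lambda_i(x)+7\rho_i$.

Let $G_0$ be the number of these points with $e(x)>0$. For $i\ge1$, let $G_i$ be the number with $e(x)>31\rho_i$. We claim that
$$G_i\le U_i\cdot\mathbf 1[i<J]+\sum_{j<\min\{i,J\}}\theta^{\,i-1-j}U_j.\tag{3}$$
For $i=0$, a point in a marked leaf has $e(x)=0$. For $1\le i<J$, a point counted by $G_i$ has an unmarked level-$i$ cluster or has $\lambda_i(x)>24\rho_i$, and we apply Markov's inequality to (2). For $i\ge J$, such a point has $\lambda_J(x)>24\rho_i$, and we use (2) at level $J$ together with $(\rho_J/\rho_i)^q\le\theta^{\,i-J}$.

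By (1) and telescoping,
$$\sum_xf(e(x))\le31^p\sum_xf(e(x)/31)\le31^p\sum_i\varphi_iG_i.$$
The $\varphi_j$ are the increments of the concave function $h$ over consecutive intervals, each at most $100^p$ times as long as the previous one. Hence $\varphi_{j+1}\le100^p\varphi_j$. Since $q\ge2p$, we also have $100^p\theta\le0.16$. Now (3) gives
$$\sum_i\varphi_iG_i\le\Big(1+\frac{100^p}{0.84}\Big)\Phi_J(S)\le2\cdot100^p\,\Phi_J(S).\qquad\square$$

## C PROOFS OF SECTION 3

### C.1 Proof of Proposition 3.4

We may assume that no two points of $S$ coincide. We replay phases $1,\dots,J$ with one *token* for each $s\in S$. A token *sits* on a node and *owns* a point that marks this node. Its *position* is the representative of the node. Initially it sits on the leaf of $s$ and owns $s$. The set $S'$ will consist of the points owned after phase $J$.

**Moving the tokens.** Consider phase $i$ and write $\rho=\rho_i$. The following three terms refer to the state at the start of the phase. A level-$(i-1)$ node is

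- *held* if a token sits on it;
- *adjacent* to a token if its representative is within $\rho$ of the token's position;
- *far* if it is adjacent to no token.

For a collection $\mathcal A$ of level-$(i-1)$ nodes, let $w(\mathcal A)$ be its total size and $\mathrm{far}(\mathcal A)$ the total size of its far nodes.

We process the stars in order of creation. A token is *unused* if no earlier star of this phase took it. A star $Q$ follows the first applicable rule.

1. If a core node is adjacent to an unused token, $Q$ takes such a token, preferring one that sits on a core node.
2. If an unused token sits on a member of $Q$, then $Q$ takes it.
3. If a member is adjacent to an unused token, and the unheld members have total size at least $\eta\,w(Q)$, then $Q$ takes such a token.
4. Otherwise, $Q$ takes no token.

At the end of the phase, a token taken by $Q$ moves to the level-$i$ node of $Q$. If it sat on a member of $Q$, it keeps its point. Otherwise it is *relocated*: it receives any point that marks its new node, and the size of its old node is recorded as *waste*. Tokens that are not taken stay where they are.

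We use three facts.

**(F1)** *After phase $i$, the token of $s$ is within $8\rho_i$ of $s$.* Its position changes by at most $7\rho_j$ in phase $j$.

**(F2)** *If $Q$ takes a token at position $y$, then just before $Q$ is formed we have $w(y,3\rho)\le w(\mathrm{core}\,Q)$ and $|A_y|<\Lambda\,w(\mathrm{core}\,Q)$.* Some free representative $c'$ is within $\rho$ of $y$, so $w(y,3\rho)\le w(c',4\rho)\le w(\mathrm{core}\,Q)$. The second inequality follows because no attachment step was available at $y$.

**(F3)** *If $Q$ takes a token by rule 1, no node adjacent to that token remains free afterwards.* The representative of such a node is within $\rho+\rho+4\rho$ of the center of $Q$.

**The size of the nodes left without a token.** Let $\mathcal K$ consist of the core nodes of all stars that follow rule 2 or 3. Let $\mathcal D$ consist of the nodes that are adjacent to some token and remain free after the star taking that token is formed. By (F3), only rules 2 and 3 contribute to $\mathcal D$. By (F2), $w(\mathcal D)\le w(\mathcal K)$.

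A node of $\mathcal K$ is adjacent to no unused token when its star is formed. It is therefore far or in $\mathcal D$, so $w(\mathcal K)\le\mathrm{far}(\mathcal K)+w(\mathcal D\cap\mathcal K)$. Combining the two bounds gives
$$w(\mathcal D\setminus\mathcal K)\le\mathrm{far}(\mathcal K).\tag{4}$$

Now let $Q$ follow rule 4. If no member is adjacent to an unused token, every member is far or in $\mathcal D$. Otherwise, since rule 3 fails, the held members have total size more than $(1-\eta)w(Q)$. Since rule 2 fails, their tokens were taken earlier, so these members are in $\mathcal D$. In both cases,
$$(1-\eta)w(Q)\le\mathrm{far}(Q)+w(Q\cap\mathcal D).$$
Rule-4 stars are disjoint from $\mathcal K$. By (4), every family $\mathcal Q$ of rule-4 stars therefore satisfies
$$(1-\eta)\sum_{Q\in\mathcal Q}w(Q)\le\sum_{Q\in\mathcal Q}\mathrm{far}(Q)+\mathrm{far}(\mathcal K),\tag{5}$$
and no node is counted twice on the right.

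By Lemma B.1(a), the level-$i$ cluster of a star $Q$ has size at most $w(Q)/(1-\eta)$. By Lemma B.1(c), at least a $1-\eta$ fraction of each far node lies within $26\rho_{i-1}$ of its representative. By (F1), these points satisfy
$$\mathrm{dist}(x,S)>\rho_i-8\rho_{i-1}-26\rho_{i-1}>\rho_i/2.$$
Let $\kappa=(1-\eta)^{-3}\le1.22$, and let $W_i$ be the total size of the level-$i$ nodes without a token after phase $i$. Applying (5) to all rule-4 stars gives
$$W_i\le\kappa N_i.\tag{6}$$

We also need a local version. Let $W_i'$ be the part of $W_i$ that comes from nodes with representatives within $14\rho_{i+1}$ of $S$, and let
$$n_i=|\{x:\rho_i/2<\mathrm{dist}(x,S)\le15\rho_{i+1}\}|.$$
If a star takes a token, the representatives of its members are within $13\rho_i$ of that token, and hence within $14\rho_i$ of $S$. This applies in particular to $\mathcal K$. Apply (5) to the stars counted by $W_i'$. The points used above to bound its right side are then within $14\rho_{i+1}+6\rho_i+26\rho_{i-1}\le15\rho_{i+1}$ of $S$. Thus
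$$W_i'\le\kappa n_i.\tag{7}$$
Both (6) and (7) also hold for $i=0$, since every positive distance exceeds $\rho_0/2$.

**The waste.** In phase $i$, let $u$ be the total size of the unheld members of the stars that take tokens. Their representatives are within $14\rho_i$ of $S$, so $u\le W'_{i-1}$.

A token at position $y$ sits on a subset of $A_y$. By (F2), a relocation to $Q$ thus wastes at most $\Lambda\,w(\mathrm{core}\,Q)$. Rule 2 never relocates. By the size condition in rule 3, the total waste of that rule is
$$R\le\Lambda u/\eta=\Lambda^2u/2.$$

Suppose rule 1 relocates a token to $Q$. By the preference in that rule, every held core node of $Q$ carries a token taken by an earlier star. That star did not follow rule 1, by (F3). It did not follow rule 2 either, because the node is not one of its members. So the token was relocated by rule 3, and the size of the node is counted in $R$.

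Rule 1 therefore wastes at most $\Lambda(u+R)$ in total. The waste of phase $i$ is at most
$$R+\Lambda(u+R)\le\Lambda^3u\le\kappa\Lambda^3n_{i-1}.\tag{8}$$

**Conclusion.** Consider a level-$j$ node that holds a token after phase $j$. If the token is never relocated afterwards, then $S'$ marks the node. Otherwise the token sits on a superset of the node when it is next relocated, so that waste is at least the node's size. Distinct level-$j$ nodes hold distinct tokens. By (6) and (8),
$$U_j(S')\le\kappa N_j+\kappa\Lambda^3\sum_{i=j}^{J-1}n_i .$$
The endpoints of the interval defining $n_i$ have ratio $3000<100^2$, so each point is counted in at most two of the $n_i$. Hence the sum is at most $2N_j$, and $U_j(S')\le3\Lambda^3N_j$. For $j=J$ the sum is empty, which gives the sharper bound. □

### C.2 Proof of Theorem 3.2

Let $I$ be the set of points retained in $\mathrm{cost}_f^z(S,\mathrm{dist})$, and let $N_j^I$ be the number of them with $\mathrm{dist}(x,S)>\rho_j/2$. By telescoping and (1),
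$$\sum_j\varphi_jN_j^I\le\sum_{x\in I}f(200\,\mathrm{dist}(x,S))\le200^p\,\mathrm{cost}_f^z(S,\mathrm{dist}).\tag{9}$$

Let $J$ be the first level with $N_J\le(1+\eta)z$. It exists because $N_L=0$. For $j<J$ we have $z<N_j/(1+\eta)$, and so $N_j^I\ge N_j-z\ge N_j/\Lambda$.

Take $S'$ from Proposition 3.4, and note that it does not depend on $f$. Since $\eta\le\min\{1/16,\varepsilon/5\}$,
$$U_J(S')\le\frac{1+\eta}{(1-\eta)^3}\,z\le(1+5\eta)z\le(1+\varepsilon)z.\tag{10}$$
By (9),
$$\Phi_J(S')\le3\Lambda^4\,200^p\,\mathrm{cost}_f^z(S,\mathrm{dist}).\tag{11}$$
Discard the unmarked level-$J$ clusters and apply Proposition 3.3. □

## D PROOFS OF SECTION 4

Let $\sigma(P)$ be the size of the top node of a path $P$ if that node has level $J$, and $0$ otherwise.

**Lemma D.1.** *For every $S$ there is a set $\mathcal P$ of at most $|S|$ paths with*
$$\sum_{P\notin\mathcal P}V(P)\le\Phi_J(S)\qquad\text{and}\qquad\sum_{P\notin\mathcal P}\sigma(P)=U_J(S).$$

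*Proof.* Note that $\Phi_J(S)$ is the total weight of the unmarked nodes. Process the nodes from the top level down. If a node $A$ is marked and its preferred child is not, replace one center marking $A$ by a point in the leaf of $A$'s path.

This marks a heaviest downward path below $A$, and it unmarks only nodes on one other downward path below $A$. So $\Phi_J$ does not increase, and no mark at the level of $A$ or above changes. At the end, the marked nodes form a union of whole paths, each containing a center. □

### D.1 Proof of Theorem 4.1

The heights are sorted by construction. Restoring the edge of $P_k$ joins its component to that of an earlier path, whose representative is kept. This gives inheritance and the absence of inversions.

If $k$ is at least the number of leaves, all quantities in the theorem are zero. Otherwise, let $S_k$ be the set of the $k$ representatives. If the top of $P$ has a star edge into $P'$, then $V(P')\ge V(P)$ and $P'$ has a higher top, so $P'$ precedes $P$. Hence $S_k$ marks exactly the nodes of $P_1,\dots,P_k$. It follows that $\Phi_L(S_k)=H_k$ and that $\mathcal C_k$ is a route assignment. The first inequality is immediate, and Proposition 3.3 gives the second.

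For the third, apply Proposition 3.4 with $J=L$ to an optimal solution, and use (9) with $z=0$. This gives $S'$ with $|S'|\le k$, $U_L(S')=0$ and
$$\Phi_L(S')\le3\Lambda^3\,200^p\,\mathrm{OPT}_f(k,0).$$
The set $\mathcal P$ of Lemma D.1 contains $P_1$, because $U_L(S')=0$. The order of the paths then gives $H_k\le\sum_{P\notin\mathcal P}V(P)\le\Phi_L(S')$.

For the running time, the weights along a chain of equal clusters telescope. The paths are thus found in $O(n)$ time. We sort them and perform the merges with a union–find structure. □

### D.2 Proof of Theorem 4.2

For a given $J$, we minimize $\sum_{P\notin\mathcal P}V(P)$ subject to $1\le|\mathcal P|\le k$ and $\sum_{P\notin\mathcal P}\sigma(P)\le(1+\varepsilon)z$. This is a knapsack problem whose sizes are integers summing to $n$, so dynamic programming solves it in $O(n^2k)$ time.

If levels $J-1$ and $J$ have the same partition, then $U_{J-1}=U_J$ and $\Phi_{J-1}\le\Phi_J$. It therefore suffices to try $J=0$ and the at most $n-1$ levels where the partition changes. By (10), (11) and Lemma D.1, the best value found is at most $3\Lambda^4\,200^p\,\mathrm{OPT}_f(k,z)$.

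Let $S$ contain one point from the leaf of each chosen path. These points mark all the chosen paths, so $\Phi_J(S)$ is at most that value and $U_J(S)\le(1+\varepsilon)z$. Proposition 3.3 completes the proof. □

## E PROOF OF THEOREM 5.1

Let $m=40\alpha^3$ and $K=5\alpha^2$. On the real line, place $m^j$ points at location $j$ for $j=1,\dots,m$, and place $m^{m+1}$ points at $a=1-3\alpha$. Set $\mathrm{dist}(x,y)=\min\{|x-y|,K\}$. The optimal cost for $k=m+1$ is zero, so coincident points also coincide under $\delta$.

**Short hops are forced.** For $1\le j<m$, the centers $\{a,j+1,\dots,m\}$ cost at most $\sum_{t\ge0}(t+1)m^{j-t}\le2m^j$. So $\delta$ has a solution with equally many centers and cost at most $2\alpha m^j<m^{j+1}$. That solution must use exactly these locations, since omitting one costs at least $m^{j+1}$. Thus $j$ is within $\delta$-distance $2\alpha$ of one of them. It is not $a$, because $\mathrm{dist}(j,a)\ge3\alpha$.

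Consequently every $j$ is joined to $m$ by hops of $\delta$-length at most $2\alpha$ between locations in $\{1,\dots,m\}$. An ultrametric would have $\delta(1,m)\le2\alpha<\mathrm{dist}(1,m)$. This proves part 1.

For $k=1$, the center $a$ costs at most $2Km^m$. So $\delta$ has a solution of cost at most $10\alpha^3m^m<m^{m+1}$. Its center must be $a$, and hence
$$\delta(m,a)\le10\alpha^3.\tag{12}$$

**The hops form a long path.** The tree path from $j$ to $m$ is covered by the tree paths of the hops. Each of its points, including points inside edges, is therefore within $\alpha$ of a location in $\{1,\dots,m\}$.

Divide this path into $\lceil\delta(j,m)/(2\alpha)\rceil$ pieces of length at most $2\alpha$. Choose such a nearby location for each division point, using $j$ and $m$ at the ends. Consecutive choices are at $\delta$-distance at most $4\alpha<K$, so they differ by at most $4\alpha$ on the line. Hence $m-j\le2\delta(j,m)+4\alpha$, which gives
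$$\delta(j,m)\ge16\alpha^3\qquad\text{for }j\le3\alpha^2.\tag{13}$$
The 1-center radius under $\delta$ is thus at least $8\alpha^3>\alpha K$, while under $\mathrm{dist}$ it is at most $K$. This proves part 2.

**Exact outliers.** Choose $z$ so that $m^{m+1}+1$ points are retained. Under $\mathrm{dist}$, the center $a$ costs $3\alpha$. We show that every center costs more than $3\alpha^2$ under $\delta$.

A center at a location other than $a$ must serve at least $m^{m+1}-2m^m>\alpha$ points at $a$, each at distance at least $3\alpha$. The center $a$ must serve a point at some location $j\ge1$. If $j>3\alpha^2$, then $\delta(j,a)\ge\mathrm{dist}(j,a)>3\alpha^2$. Otherwise (12) and (13) give $\delta(j,a)\ge6\alpha^3>3\alpha^2$. This proves part 3. □
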